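# Endpoint Behavior of the Surprisal-Rényi Free Energy from One Monotonicity Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The Surprisal-Rényi Free Energy (SRFE) of Matsumoto, Prada, Castillo and Mali connects the forward and reverse Kullback-Leibler (KL) divergences. Their central result identifies these divergences as the endpoint limits of SRFE and expresses the first correction at each endpoint through the variance of the log-likelihood ratio. We derive both statements from one calculus fact: the rescaled Taylor remainders of odd order of the exponential are monotone. The limits then follow from a single use of monotone convergence, with no case distinction and no estimate of a logarithm. The expansions follow by integrating one pointwise inequality, without passing any limit or derivative through an expectation. Our proof gives the limits for arbitrary distributions and the expansions under a finite third moment. Among pairs with finite variance, we show that this moment condition is also necessary.

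## 1 Introduction

A model $Q$ can be fitted to a target $P$ using the KL divergence in either direction. The forward divergence $D_{\mathrm{KL}}(P\|Q)$ favors models that cover the target, while the reverse divergence $D_{\mathrm{KL}}(Q\|P)$ favors models that stay inside it. Matsumoto et al. (2026) study the passage between these objectives through a family $D^\tau_{\mathrm{SRFE}}$ indexed by $\tau\in(0,1)$.

Their paper contains several theorems. We take the main one to be the endpoint theorem, which comes first in their abstract and motivates their normalization. It consists of the KL limits in their Section 3.1 and the two local expansions of SRFE in their Section 3.2.

Their proof differentiates an integral at the endpoints, which is where differentiability can fail. Rigorous arguments are available for the closely related Rényi divergence (van Erven & Harremoës, 2014; Dupuis & Fawzi, 2018; Lin, 2026). These use one set of auxiliary estimates for the limit and another for the expansion. We replace both sets by one lemma about real numbers.

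**Contributions.**

1. We prove the KL limits for every pair $P,Q$ by reading off the sign of an expectation (Section 3.1).
2. We prove the variance expansions by trapping a remainder between its own two extreme values, and we verify that the original hypotheses are covered (Section 3.2).
3. We use the same lemma to determine exactly when the error in these expansions is quadratic (Section 3.3).

**Outline.** Section 2 fixes notation, Section 3 states the results, and Section 4 compares our argument with earlier ones. Appendix B credits the ideas we use, and Appendix C contains the proofs. The endpoint theorem itself needs only Section 2 and Appendices C.1–C.4.

## 2 Background

**Notation.** Throughout, $P$ and $Q$ are probability measures with densities $p$ and $q$ relative to a $\sigma$-finite measure $\mu$, and $\Delta:=\log(p/q)$. We use the conventions $e^{-\infty}=0$ and $\log 0=-\infty$.

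Under $P$, the variable $\Delta$ takes values in $(-\infty,\infty]$ and satisfies

$$
\mathbb E_P[e^{-\Delta}]=Q(p>0)\le 1. \tag{1}
$$

Its negative part therefore has moments of all orders. In particular,

$$
K:=D_{\mathrm{KL}}(P\|Q)=\mathbb E_P[\Delta]
$$

is well defined, possibly as $+\infty$.

**Definition 2.1 (SRFE; Matsumoto et al., 2026).** For $\tau\in(0,1)$, set

$$
F(\tau):=\int p^\tau q^{1-\tau}\,d\mu,
\qquad
D^\tau_{\mathrm{SRFE}}(P\|Q):=\frac{-\log F(\tau)}{\tau(1-\tau)}.
$$

The definition has the symmetry

$$
D^\tau_{\mathrm{SRFE}}(P\|Q)=D^{1-\tau}_{\mathrm{SRFE}}(Q\|P), \tag{2}
$$

so it is enough to study the endpoint $\tau=1$.

**Rényi divergence.** Write $s:=1-\tau$ and $R_s:=\tau D^\tau_{\mathrm{SRFE}}(P\|Q)$. This is the Rényi divergence of order $\tau$. Both $e^{-sR_s}$ and $\mathbb E_P[e^{-s\Delta}]$ equal $F(\tau)$, and hence

$$
e^{s(c-R_s)}=\mathbb E_P\big[e^{s(c-\Delta)}\big]
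\qquad\text{for every } c\in\mathbb R. \tag{3}
$$

## 3 Endpoint Analysis

We apply the following lemma to the right side of (3).

**Lemma 3.1 (Odd remainders are monotone).** *Let $n\ge1$ be odd and $y\in\mathbb R$. As $s\downarrow0$,*

$$
g_n(s,y):=\frac1{s^n}\Big(e^{sy}-\sum_{k=0}^{n-1}\frac{(sy)^k}{k!}\Big)
\ \downarrow\ \frac{y^n}{n!}.
$$

*For $n=1$, this also holds at $y=-\infty$.*

### 3.1 KL Limits

Taking $n=1$ and leaving $c$ free gives the limits.

**Theorem 3.2 (KL limits).** *For all $P$ and $Q$, with infinite values allowed,*

$$
\lim_{\tau\uparrow1}D^\tau_{\mathrm{SRFE}}(P\|Q)=D_{\mathrm{KL}}(P\|Q),
\qquad
\lim_{\tau\downarrow0}D^\tau_{\mathrm{SRFE}}(P\|Q)=D_{\mathrm{KL}}(Q\|P).
$$

The statement of Matsumoto et al. is the case $P\ll Q$ and $Q\ll P$.

### 3.2 Variance Corrections

Taking $n=3$ and $c=K$ gives the expansions.

**Theorem 3.3 (Local expansions).** *If $P\ll Q$ and $\mathbb E_P|\Delta|^3<\infty$, then as $\tau\uparrow1$,*

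$$
D^\tau_{\mathrm{SRFE}}(P\|Q)=D_{\mathrm{KL}}(P\|Q)+(1-\tau)\Big(D_{\mathrm{KL}}(P\|Q)-\tfrac12\mathrm{Var}_P[\Delta]\Big)+O\big((1-\tau)^2\big). \tag{4}
$$

*If $Q\ll P$ and $\mathbb E_Q|\Delta|^3<\infty$, then as $\tau\downarrow0$,*

$$
D^\tau_{\mathrm{SRFE}}(P\|Q)=D_{\mathrm{KL}}(Q\|P)+\tau\Big(D_{\mathrm{KL}}(Q\|P)-\tfrac12\mathrm{Var}_Q[\Delta]\Big)+O(\tau^2). \tag{5}
$$

In place of a third moment, Matsumoto et al. assume a second moment together with permission to differentiate under the integral in a neighborhood of the endpoint. Their differentiability assumption already implies our moment condition.

**Corollary 3.4 (Original hypotheses).** *Let $P\ll Q$. Suppose that $F$ can be differentiated under the integral either*

*(a) on an open interval containing $1$, or*

*(b) three times on a one-sided neighborhood of $1$, endpoint included.*

*Then (4) holds. The corresponding assumptions at $\tau=0$, with $Q\ll P$, give (5).*

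**Interpretation.** By Lemma 3.1, each remainder on $0<s\le1$ is largest at $s=1$. At that value, weighting $p$ by $e^{-s\Delta}$ produces $q$ on the set $\{p>0\}$. The integrable upper bound needed near one endpoint thus comes from the fact that the density at the other endpoint has mass one.

### 3.3 Sharpness

The next result is not used in the proofs of the preceding ones.

**Proposition 3.5 (Exact size of the error).** *Let $P\ll Q$ and $\mathbb E_P[\Delta^2]<\infty$. Put $V:=\mathrm{Var}_P[\Delta]$, $\kappa:=\mathbb E_P[(\Delta-K)^3]\in(-\infty,\infty]$, and*

$$
\varepsilon(s):=D^{1-s}_{\mathrm{SRFE}}(P\|Q)-K-s(K-V/2).
$$

*As $s\downarrow0$, we have $\varepsilon(s)=o(s)$ and*

$$
\frac{\varepsilon(s)}{s^2}\longrightarrow K-\frac V2+\frac\kappa6.
$$

*Consequently, (4) holds if and only if $\mathbb E_P|\Delta|^3<\infty$.*

**Example.** On the positive integers, let $p(k)\propto k^{-4}$ and $q(k)\propto k^{-4}e^{-k}$. Then $\Delta(k)$ equals $k$ plus a constant. Under $P$ it has a finite second moment and an infinite third moment, so (4) fails.

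Nevertheless, $F$ can be differentiated twice term by term on $[0,1]$, because $(p+q)|\Delta|^j$ is summable for $j\le2$. The original differentiability hypothesis therefore cannot be read as granting only two one-sided derivatives. Under that reading, the valid conclusion is the $o(s)$ error of Proposition 3.5.

## 4 Discussion

The table lists the steps that each argument uses at one endpoint, apart from algebra.

| Statement | Argument | Steps |
|---|---|---|
| Limit | Matsumoto et al. | Differentiate under the integral at the endpoint, which presupposes finite KL; expand $F$; expand the logarithm |
| Limit | van Erven & Harremoës | Treat $P\not\ll Q$ separately; find $\lim F$ by dominated convergence; compare $\log F$ with $F-1$; apply monotone convergence |
| Limit | Classical sandwich (Appendix B) | Bound above by Jensen's inequality; bound below using $\log x\le x-1$; apply monotone convergence or Fatou's lemma |
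| Limit | **This paper** | Apply monotone convergence using Lemma 3.1; read off a sign |
| Expansion | Matsumoto et al. | Differentiate twice under the integral; differentiate $\log F$ twice; apply Taylor's theorem, with the remainder bound left implicit |
| Expansion | Centering (Appendix B) | Expand the centered exponential; estimate the remainder separately using additional exponential moments; expand the logarithm |
| Expansion | **This paper** | Integrate the inequality given by Lemma 3.1; expand the logarithm |

For the limit alone, the saving over the classical sandwich is modest: both of its inequalities disappear, because one convergence statement supplies the upper and the lower bound. The larger saving is for the theorem as a whole. The lemma that proves the limit also bounds the remainder in the expansion, so smoothness of $F$ never has to be established. It also yields the optimal moment condition.

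We have treated only the endpoint theorem. We claim no simplification of the gradient, variational, Fisher-Rao or tail results of Matsumoto et al.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\Delta$ | Log-likelihood ratio $\log(p/q)$ |
| $s$ | Distance $1-\tau$ from the forward endpoint |
| $R_s$ | Rényi divergence $\tau D^\tau_{\mathrm{SRFE}}$ |
| $K,\ V,\ \kappa$ | Mean, variance and third central moment of $\Delta$ under $P$ |
| $g_n$ | Rescaled exponential remainder of order $n$ |

## Appendix B: Related Work

**Limits of Rényi divergences.** Theorem 3.2 is equivalent to the known limit of the Rényi divergence as its order increases to one. The closest proof is that of van Erven & Harremoës (2014, Theorem 5, with Lemmas 1 and 2). Our monotone convergence step is theirs with a free constant $c$ inserted, and this constant is what makes their other steps unnecessary. The recent account of Lin (2026, Theorem 5.36) also separates the case $P\not\ll Q$ and compares $\log F$ with $F-1$.

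The shortest earlier argument we know is the classical sandwich

$$
\frac{1-F(1-s)}s\le R_s\le K,
$$

followed by a passage to the limit on the left. It is the usual way to prove that power means converge to the geometric mean (see Rudin, 1987, Chapter 3, Exercise 5, for that statement).

**Mean-variance expansions.** The quantity $R_s$ is the certainty equivalent of $\Delta$ under exponential utility, and its mean-variance approximation goes back at least to Pratt (1964). Locating such a quantity through the sign of an expected loss is the idea behind shortfall risk (Föllmer & Schied, 2002). We borrow that viewpoint in (3).

Centering the variable and expanding the exponential before taking the logarithm is also standard. Dupuis & Fawzi (2018, Lemma IV.1) use this method for Rényi divergences of finite-dimensional systems. Hanetho (2026, Theorem 1) uses it for entropic risk under exponential integrability. Our proof of Theorem 3.3 follows the same outline and differs in how it controls the remainder.

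**Remainders of the exponential.** Monotonicity of a normalized exponential remainder underlies the inequality of Bennett (1962), and Light (2020) uses higher-order remainders to bound moment generating functions. Lemma 3.1 is an elementary fact of this kind, and we do not claim it as new. Our contribution is its combination with (1) and (3), which gives the whole endpoint theorem and its converse.

## Appendix C: Proofs

We recall each statement before proving it. By (2), only the endpoint $\tau=1$ needs an argument. Exchanging $P$ and $Q$ replaces $\Delta$ by $-\Delta$, and this change of sign affects neither variances nor absolute moments. All expectations below are under $P$.

### C.1 Proof of Lemma 3.1

> For odd $n$, $g_n(s,y)$ decreases to $y^n/n!$ as $s\downarrow0$.

*Proof.* For real $y$, Taylor's formula with integral remainder gives

$$
g_n(s,y)=\int_0^1\frac{(1-u)^{n-1}}{(n-1)!}\;y^ne^{usy}\,du.
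$$

Since $n+1$ is even, $\partial_s(y^ne^{usy})=u\,y^{n+1}e^{usy}\ge0$. The right side is therefore nondecreasing in $s$. It is also continuous in $s$ and equals $y^n/n!$ at $s=0$. Finally, $g_1(s,-\infty)=-1/s\downarrow-\infty$. $\square$

### C.2 Proof of Theorem 3.2

> For all $P$ and $Q$, $D^\tau_{\mathrm{SRFE}}(P\|Q)\to K$ as $\tau\uparrow1$.

We show that $R_s$ eventually lies on the same side as $K$ of any real number $c\ne K$.

*Proof.* Fix $c\in\mathbb R$. The variable $g_1(1,c-\Delta)=e^{c-\Delta}-1$ is integrable by (1). Hence (3), Lemma 3.1 and monotone convergence give

$$
\frac{e^{s(c-R_s)}-1}{s}=\mathbb E\big[g_1(s,c-\Delta)\big]\ \downarrow\ c-K
\qquad(s\downarrow0).
$$

The left side has the sign of $c-R_s$. Thus $c<K$ implies $c<R_s$ for all small $s$, and $c>K$ implies $c>R_s$ for all small $s$. This says that $R_s\to K$, whether $K$ is finite or infinite. Dividing by $\tau\to1$ proves the claim. $\square$

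### C.3 Proof of Theorem 3.3

> If $P\ll Q$ and $\mathbb E|\Delta|^3<\infty$, then $D^{1-s}_{\mathrm{SRFE}}(P\|Q)=K+s(K-V/2)+O(s^2)$.

We center $\Delta$ and bound the cubic remainder by its values at $s=0$ and $s=1$.

*Proof.* Let $Y:=K-\Delta$, so that $\mathbb E[Y]=0$ and $\mathbb E[Y^2]=V$. With $c=K$, identity (3) reads

$$
e^{s(K-R_s)}=1+\tfrac12s^2V+s^3G(s),
\qquad G(s):=\mathbb E\big[g_3(s,Y)\big]. \tag{6}
$$

Since $1+Y+Y^2/2>0$, Lemma 3.1 gives, for $0<s<1$,

$$
\frac{Y^3}{6}\le g_3(s,Y)\le g_3(1,Y)\le e^Y. \tag{7}
$$

Taking expectations and using (1), we get $\mathbb E[Y^3]/6\le G(s)\le e^K$, so $G$ is bounded. Taking logarithms in (6), with $\log(1+x)=x+O(x^2)$, yields $R_s=K-sV/2+O(s^2)$. Dividing by $\tau=1-s$ proves the claim. $\square$

### C.4 Proof of Corollary 3.4

> If $P\ll Q$, then either differentiability assumption implies (4).

*Proof.* In case (a), $F(1+\eta)=\mathbb E[e^{\eta\Delta}]$ is finite for some $\eta>0$. Together with (1), this makes every moment of $\Delta$ finite. In case (b), the third derivative of the integrand at $\tau=1$ is $p\Delta^3$, which is integrable by assumption. Theorem 3.3 applies in both cases. $\square$

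### C.5 Proof of Proposition 3.5

> If $P\ll Q$ and $\mathbb E[\Delta^2]<\infty$, then $\varepsilon(s)=o(s)$ and $\varepsilon(s)/s^2\to K-V/2+\kappa/6$.

We repeat the computation of Appendix C.3 while keeping track of $G$.

*Proof.* Formulas (6) and (7) need only a second moment. Put $x:=s^2V/2+s^3G(s)$. Then $x=\mathbb E[e^{sY}-1-sY]\ge0$, and $G(s)\le e^K$ gives $x=O(s^2)$. Hence $\log(1+x)=x+O(s^4)$, and (6) yields

$$
R_s=K-\tfrac12sV-s^2G(s)+O(s^3).
$$

Substituting this into $\varepsilon(s)=R_s/(1-s)-K-s(K-V/2)$, we obtain

$$
(1-s)\,\frac{\varepsilon(s)}{s^2}=K-\frac V2-G(s)+O(s). \tag{8}
$$

The variable $g_3(1,Y)$ is integrable, so Lemma 3.1 and monotone convergence give $G(s)\downarrow-\kappa/6$. This proves the stated limit. Because the negative part of $\Delta$ has all moments, the limit is finite exactly when $\mathbb E|\Delta|^3<\infty$.

Finally, $e^{sY}\ge1+sY$ and (7) give

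$$
-\tfrac12Y^2\le s\,g_3(s,Y)\le e^Y.
$$

The middle term tends to zero pointwise, so $sG(s)\to0$ by dominated convergence. Multiplying (8) by $s$ shows that $\varepsilon(s)=o(s)$. $\square$
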